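# DialBandit Revisited: A Correction and a Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liu and Shan model an LLM cascade as a sequential search in which every evaluation has a tunable fidelity. Their main theorem gives their algorithm `DialBandit` a regret bound with leading term $\tilde{\mathcal O}(K^4T^{3/4}\sqrt{\gamma})$, for $K$ arms, $T$ rounds and information gain $\gamma$. We show that the theorem is false for the algorithm as printed. On a three-arm instance that meets all of its assumptions, every learner that fixes its probing order at the start of each round has linear regret. We then repair the algorithm and prove the full bound, with the same assumptions, benchmark and confidence level, and with $K^{3/2}$ in place of $K^4$. The proof rests on two elementary facts: the Bellman value is 1-Lipschitz in the best score so far, and maximum-variance exploration does not depend on the data. The repaired planner takes time exponential in $K$.

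## 1 Introduction

A model cascade asks several language models in turn and stops when an answer looks good enough. The judge that scores the answers is noisy, and extra computation makes it less so. Huang, Liu and Shan [1] call this computation *fidelity* and study how to learn the choice of model, fidelity and stopping time together. Their main result [1, Theorem 6.5] is a sublinear regret bound for `DialBandit`, restated as Eq. (3) below. Its proof passes through reservation indices, exchange differences, adjacent swaps and a self-normalized martingale inequality.

A shorter proof has to deal with three problems in that argument. **First**, it applies Weitzman's index theorem [2], which allows one prize distribution per box, whereas here the distribution depends on the chosen fidelity. This error makes the theorem false. **Second**, the one-round loss is bounded by the estimation errors of all arms [1, Lemma 6.3], but only the probed arms are then summed [1, Eq. (103)]. **Third**, a confidence multiplier of order at least $\sqrt\gamma$ is dropped between [1, Eq. (106)] and [1, Eq. (109)], although it need not be polylogarithmic.

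The printed statement therefore has no proof, and we prove its inequality for a repaired algorithm, `DialBandit-DP`. We keep the update schedule, exploration rule, replicate labels, Gaussian-process (GP) formulas and grids of [1]. We plan with the Bellman recursion, and we fit the model to the explore-only probes, which need no large confidence multiplier. The results are these.

- A three-arm instance refutes both the index theorem and the regret theorem of [1] (Theorem 4.2).
- `DialBandit-DP` satisfies Eq. (3), with a better dependence on $K$ (Theorem 6.4). The proof consists of four short lemmas, proved from first principles. It needs no indices, exchange arguments, truncation of observations or martingale inequalities.
- The same proof covers fixed-order planning. Its regret equals the loss from fixing the order, plus at most the same bound (Corollary 6.5).

## 2 Related Work

We know of no proof of Eq. (3) other than the argument in [1]. Our proofs draw on three lines of work.

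**Search with a choice of inspection.** Doval [3] showed that Weitzman's order and stopping rule can fail when a box may be taken unopened. In that model the optimal order may depend on the prizes already seen [4], and a three-box example appears in [5, Appendix E]. Our counterexample transfers this known mechanism to the Gaussian model of [1], where a probe at very low fidelity acts like taking a box unopened.

**Online sequential search.** Regret of order $\sqrt T$ is known for Pandora's box under bandit feedback [6] and semi-bandit feedback [7, 8]. Harada, Kawase and Sumita [9] treat general adaptive probing with an optimistic dynamic program, and their planner is the closest to ours. These models have no unknown noise curve over a continuum of fidelities. Our one-round argument is a form of the simulation lemma of Kearns and Singh [10], in the version for Lipschitz value functions (see [11]).

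**Kernel regression.** Vakili et al. [12] observed that maximum-variance sampling is independent of the noise, and that this saves a factor $\sqrt\gamma$ in GP confidence intervals. Lemma 6.1 adapts their argument and their variance identity to chi-square labels, using a standard moment bound as in [13]. Lemma 6.2 is the information-gain argument of Srinivas et al. [14].

## 3 Problem Formulation

We recall the model of [1]. Throughout, $G$ is a standard normal variable, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$.

**Observation model.** In each round, arm $i\in[K]$ has a latent quality $Q_i\sim\mathcal N(\mu_i,\kappa_i^2)$, independently across arms and rounds. Evaluating it at fidelity $\alpha\in[0,1]$ returns $Y_i(\alpha)$, which is $Q_i$ plus fresh $\mathcal N(0,\sigma_i^2(\alpha))$ noise. A probe costs $c_i(\alpha)=c_i^{\mathrm g}+c^{\mathrm e}(\alpha)$, and a second evaluation of the same $Q_i$ costs $c^{\mathrm e}(\alpha)$. The learner knows the costs and the $\kappa_i$, but not $\mu_i\in[0,1]$ or $\sigma_i^2(\cdot)$.

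**Posterior score.** For a known $\lambda>0$, an observation $y$ has score

$$S_i(y,\alpha)=\lambda\big(\mu_i+w_i(\alpha)(y-\mu_i)\big),\qquad w_i(\alpha)=\frac{\kappa_i^2}{\kappa_i^2+\sigma_i^2(\alpha)}.\tag{1}$$

The *prize* $X_i(\alpha)=S_i(Y_i(\alpha),\alpha)$ is thus distributed as

$$\lambda\mu_i+s_i(\alpha)G,\qquad s_i(\alpha)=\frac{\lambda\kappa_i^2}{\sqrt{\kappa_i^2+\sigma_i^2(\alpha)}}.\tag{2}$$

**Single-round utility.** A policy probes at least one arm and no arm twice. It chooses arms, fidelities and the stopping time adaptively. Its utility is the largest prize among the probed arms, minus the total cost. Let $W^*$ be the optimal expected utility.

**Definition 3.1 (Regret).** Let $W_t$ be the learner's expected utility in round $t$ given the past, and let $\varrho_t\ge0$ be the cost of its auxiliary probes in that round. Then $\mathrm{Reg}_T=\sum_{t=1}^T(W^*-W_t+\varrho_t)$.

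**Standing regularity assumptions.** We have $0<\kappa_{\min}\le\kappa_i\le\kappa_{\max}$ and $0<c_{\min}\le c_i(\alpha)\le c_{\max}$. The cost $c^{\mathrm e}$ is nondecreasing and $L_c$-Lipschitz. Each $\sigma_i^2$ is decreasing and $L_\sigma$-Lipschitz, with values in $[\sigma_{\min}^2,\Sigma_{\max}]\subset(0,\infty)$. It has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$ of a known kernel with $k(\alpha,\alpha)\le1$.

In addition, [1] assumes that the one-arm gain $\max_\alpha\{\mathbb E(X_i(\alpha)-z)_+-c_i(\alpha)\}$ has slope bounded away from zero on a bounded interval of $z$. This is automatic, because the slope at fidelity $\alpha$ is $-\mathbb P(X_i(\alpha)>z)$. We never use it.

**Grids and constants.** The finite grid $\mathcal A\subset[0,1]$ has covering radius $\eta_\alpha$. The finite grid $\mathcal Z$ covers $[-S_{\max},S_{\max}]$ with radius $\eta_z$. We need only $S_{\max}\ge\lambda(1+\kappa_{\max}\sqrt{2\log T})$, which the choice in [1] satisfies. Fix a GP regularizer $\nu>0$. The information gain $\gamma_n$ is the supremum of $\frac12\log\det(\mathbf I+\mathbf K/\nu)$ over kernel matrices $\mathbf K$ of at most $n$ points. For $\rho\in(0,1)$, put

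$$M=\lfloor\sqrt T\rfloor,\qquad \ell=\log\frac{5KT|\mathcal A|}{\rho},\qquad L_\alpha=L_c+\max_i\frac{\lambda\kappa_i^2L_\sigma}{2\sqrt{2\pi}\,(\kappa_i^2+\sigma_{\min}^2)^{3/2}}.$$

The letter $C$ denotes constants that depend only on $\lambda,\kappa_{\min},\kappa_{\max},\sigma_{\min},\Sigma_{\max},B,\nu$. The notation $\tilde{\mathcal O}$ hides such constants and powers of $\ell$.

**The target bound.** Theorem 6.5 of [1] asserts that, with probability at least $1-\rho$,

$$\mathrm{Reg}_T\le\tilde{\mathcal O}\Big(K^4\sqrt T+K^4T^{3/4}\sqrt{\gamma_M}+K^2T(L_\alpha\eta_\alpha+\eta_z)+Kc_{\max}\sqrt T\Big).\tag{3}$$

## 4 Oracle Recursion-Based Policy

A *search problem* consists of a fidelity set, costs $c_i(\alpha)$, and integrable prizes $X_i(\alpha)$ that are independent across arms. Its value with unprobed set $\mathcal U$ and best prize so far $z$, called the *baseline*, is given by $W_\emptyset(z)=z$ and

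$$W_{\mathcal U}(z)=\max\Big\{z,\ \max_{i\in\mathcal U,\ \alpha}\big[\mathbb E\,W_{\mathcal U\setminus i}(z\vee X_i(\alpha))-c_i(\alpha)\big]\Big\}.\tag{4}$$

In every problem below, the maximum is attained by finiteness or by continuity in $\alpha$. Backward induction gives $W^*=W_{[K]}(-\infty)$.

A policy *follows the order* $\pi$ if it always probes an initial segment of the permutation $\pi$, in that order. Its fidelities and stopping time may be adaptive. The best such policy has value $W^\pi$, obtained from Eq. (4) by restricting $i$ to the first element of $\mathcal U$ under $\pi$.

By induction on $|\mathcal U|$, both versions of $W_{\mathcal U}$ are nondecreasing, convex and 1-Lipschitz on $\mathbb R$. Hence, for every $z\in[-\infty,\infty)$ and all integrable $X,X'$ on a common probability space,

$$\big|\mathbb E\,W_{\mathcal U}(z\vee X)-\mathbb E\,W_{\mathcal U}(z\vee X')\big|\le\mathbb E|X-X'|.\tag{5}$$

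**Lemma 4.1 (Comparison).** *Consider two search problems on the same arms, the second marked by primes. Suppose that for each action $(i,\alpha)$ of the first there are an action $(i,\alpha')$ of the second and a coupling such that*

$$\mathbb E|X_i(\alpha)-X_i'(\alpha')|+|c_i(\alpha)-c_i'(\alpha')|\le\delta.$$

*Then $W_{\mathcal U}\le W'_{\mathcal U}+|\mathcal U|\delta$. The same holds when both problems follow one fixed order.*

The proof is in Appendix A.1. The next result shows that the choice of $i$ in Eq. (4) cannot be replaced by sorting the arms.

**Theorem 4.2 (Failure of Fixed Orders).** *There is an instance that satisfies all the standing assumptions, with $K=3$ and $\gamma_n=\mathcal O(\log(n+1))$, for which $\Delta:=W^*-\max_\pi W^\pi>0$.*

The proof is in Appendix A.2.

**Consequences for [1].** The index policy of [1, Theorem 4.1] follows a fixed order, so it is not optimal. `DialBandit` computes an order $\pi_t$ before round $t$ and then follows it [1, Algorithms 1–3]. On this instance it therefore has $\mathrm{Reg}_T\ge\Delta T$ on every run, even if auxiliary probes are free. This holds however its estimates, thresholds and fidelities are computed. With $\eta_\alpha=\eta_z=T^{-1/4}$, Eq. (3) would give $\tilde{\mathcal O}(T^{3/4})$, a contradiction for large $T$.

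## 5 `DialBandit-DP` for Online Learning

> **Algorithm 1** `DialBandit-DP`. For $t=1,\dots,T$:
>
> 1. *Model construction.* Compute $\hat\mu_i$ and $\hat\sigma_i^2$ from the explore-only probes made so far.
> 2. *Planning.* Solve Eq. (4) for the fitted problem of Section 5.2.
> 3. *Execution and update.* Follow the resulting policy. If $t$ is a perfect square, finish the round with one explore-only probe.

### 5.1 Phase 1: model construction

An *explore-only probe* at $(i,a)\in[K]\times\mathcal A$ evaluates one response twice, at cost at most $2c_{\max}$. Its two results $y,y'$ give the mean sample $y$ and the noise label $\tilde s=(y-y')^2/2$.

Suppose that after $m$ such probes, arm $i$ has labels $\tilde s_1,\dots,\tilde s_n$ at fidelities $a_1,\dots,a_n$. Let $\hat\mu_i$ be the average of its $n$ mean samples, or $0$ if $n=0$. With $\mathbf K_i=[k(a_j,a_{j'})]_{j,j'}$ and $\mathbf k(a)=(k(a_j,a))_j$, define

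$$p=(\mathbf K_i+\nu\mathbf I)^{-1}\mathbf k(a),\qquad v_{m,i}(a)=k(a,a)-p^\top\mathbf k(a),\qquad \hat\sigma_i^2(a)=\Big(\sum_jp_j\tilde s_j+\sqrt{\beta_nv_{m,i}(a)}\Big)_+.\tag{6}$$

Any schedule with $0\le\beta_n\le\ell^2$ is allowed, including $\beta_n=0$. As in [1], probe number $m+1$ is made at a pair that attains

$$u_m=\max_{i\in[K],\,a\in\mathcal A}\sqrt{v_{m,i}(a)}.$$

Ties are broken by a fixed rule. Since $v_{m,i}$ does not involve the labels, *the explored pairs and the numbers $u_m$ are deterministic.*

### 5.2 Phases 2 and 3: planning and execution

Let $\hat S_i$ and $\hat w_i$ be given by Eq. (1) with the estimates substituted, and let $r(x)$ be a point of $\mathcal Z$ nearest to $x$. The *fitted problem* has fidelity set $\mathcal A$, the true costs, and prizes

$$\hat X_i(a)=r\big(\hat S_i(\hat Y_i(a),a)\big),\qquad \hat Y_i(a)\sim\mathcal N\big(\hat\mu_i,\kappa_i^2+\hat\sigma_i^2(a)\big).$$

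Write $\hat W_{\mathcal U}$ for its value functions. The learner needs them only on the finite set $\mathcal Z\cup\{-\infty\}$. Starting from $(\mathcal U,z)=([K],-\infty)$, it takes a fixed maximizing action of the fitted recursion at each state. When a probe $(i,a)$ returns $y$, it removes $i$ from $\mathcal U$ and records the new baseline $z\vee r(\hat S_i(y,a))$.

## 6 Theoretical Analysis

**Analysis roadmap.** The single number $u_m$ controls every estimation error (Lemma 6.1), and the sum of these numbers is small (Lemma 6.2). An estimation error $\epsilon$ costs $\mathcal O(K\epsilon)$ in one round (Lemma 6.3). Summing over rounds gives Theorem 6.4.

### 6.1 Estimation

**Lemma 6.1 (Clean Event).** *With probability at least $1-\rho$, for all $0\le m\le M$, $i\in[K]$ and $a\in\mathcal A$, the estimates after $m$ explore-only probes satisfy*

$$|\hat\mu_i-\mu_i|+|\hat\sigma_i^2(a)-\sigma_i^2(a)|\le C\ell u_m.$$

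**Lemma 6.2 (Total Uncertainty).** *We have $\sum_{m=0}^Mu_m\le C\sqrt{KM\gamma_M}$.*

Both are proved in Appendix B.

### 6.2 Regret bound

**Lemma 6.3 (One-Round Loss).** *Suppose that the estimates used in round $t$ satisfy $|\hat\mu_i-\mu_i|+|\hat\sigma_i^2(a)-\sigma_i^2(a)|\le\epsilon$ for all $i\in[K]$ and $a\in\mathcal A$. Then*

$$W^*-W_t\le K\big(C\epsilon+2L_\alpha\eta_\alpha+4\eta_z+C/T\big).$$

*If the fitted recursion is restricted to an order $\pi$, the same bound holds for $W^\pi-W_t$.*

The proof is in Appendix C.

**Theorem 6.4 (Regret Bound).** *Under the standing assumptions, with probability at least $1-\rho$,* `DialBandit-DP` *satisfies*

$$\mathrm{Reg}_T\le C\ell K^{3/2}T^{3/4}\sqrt{\gamma_M}+KT(2L_\alpha\eta_\alpha+4\eta_z)+2c_{\max}\sqrt T+CK.\tag{7}$$

*In particular, it satisfies Eq. (3).*

*Proof.* Work on the event of Lemma 6.1. Round $t$ uses $m(t)=\lfloor\sqrt{t-1}\rfloor\le M$ explore-only probes, and each value $m$ occurs in at most $2m+1\le3M$ rounds. By Lemma 6.2,

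$$\sum_{t=1}^Tu_{m(t)}\le3M\sum_{m=0}^Mu_m\le CT^{3/4}\sqrt{K\gamma_M}.$$

Apply Lemma 6.3 with $\epsilon=C\ell u_{m(t)}$, sum over $t$, and add $\sum_t\varrho_t\le2c_{\max}M$. ∎

**Corollary 6.5 (Fixed-Order Planning).** *Suppose that in round $t$ the fitted recursion is restricted to an order $\pi_t$, chosen from the past by any rule, for example the ordering rule of [1]. With probability at least $1-\rho$, the quantity*

$$\mathrm{Reg}_T-\sum_{t=1}^T(W^*-W^{\pi_t})$$

*lies between $0$ and the right side of Eq. (7).*

*Proof.* The quantity equals $\sum_t(W^{\pi_t}-W_t+\varrho_t)$, whose terms are nonnegative. Lemmas 6.1 and 6.2 do not involve the planner, so the preceding proof applies with the second part of Lemma 6.3. ∎

**Discussion and limitations.** Solving the fitted recursion takes $\mathcal O(2^KK|\mathcal A||\mathcal Z|^2)$ arithmetic operations and evaluations of the normal distribution function. It must be solved at most $M+1$ times. The seven arms used in [1] give 128 subsets, but we do not know whether Eq. (3) can be achieved in time polynomial in $K$ and $T$. The fixed-order recursion runs in polynomial time and pays the extra sum in Corollary 6.5.

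Theorem 4.2 shows that a change of planner is necessary. We make no such claim about the change of estimator. Appendix D shows that all the data used in [1] can be kept, at the price of the multiplier omitted there.

## 7 Conclusion

With tunable fidelity, the best next arm can depend on the scores already seen, so `DialBandit` as printed can have linear regret. Once the order is allowed to adapt, the bound claimed in [1] follows from the Lipschitz property of the Bellman recursion and regression on a deterministic design.

## A Supplementary for Section 4

### A.1 Proof of Lemma 4.1

We use induction on $|\mathcal U|$, the case $\mathcal U=\emptyset$ being an equality. Stopping pays $z$ in both problems. For a probe $(i,\alpha)$, the induction hypothesis and then Eq. (5) give

$$\begin{aligned}\mathbb E\,W_{\mathcal U\setminus i}(z\vee X_i(\alpha))-c_i(\alpha)&\le\mathbb E\,W'_{\mathcal U\setminus i}(z\vee X_i(\alpha))-c_i(\alpha)+(|\mathcal U|-1)\delta\\&\le\mathbb E\,W'_{\mathcal U\setminus i}(z\vee X'_i(\alpha'))-c'_i(\alpha')+|\mathcal U|\delta\\&\le W'_{\mathcal U}(z)+|\mathcal U|\delta.\end{aligned}$$

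Both sides probe the same arm, so the argument also applies under a fixed order. ∎

### A.2 Proof of Theorem 4.2

**The instance.** Let $c=\mathbb E(G-1)_+$ and $f(z)=\max\{z,\mathbb E(z\vee G)-c\}$. This is the value, at baseline $z$, of a single box with prize $G$ and cost $c$. Since $\mathbb E(G-z)_+$ is strictly decreasing, $f(z)>z$ for $z<1$ and $f(z)=z$ for $z\ge1$. Also $f(z)\to-c<0$ as $z\to-\infty$. Hence $\mathbb E[f(G)_+]$ is strictly larger than both $\mathbb E[G_+]$ and $\mathbb Ef(G)$, and we can fix $h$ with

$$0<h<\mathbb E[f(G)_+]-\max\{\mathbb E[G_+],\ \mathbb Ef(G)\}.\tag{8}$$

For $0<\theta<1$, take $\lambda=1$, $\mu_i=0$, $\kappa_i=2$ and $\sigma_i^2=16/s_i^2-4$, where

$$s_1(\alpha)=s_3(\alpha)=1+\theta\alpha,\qquad s_2(\alpha)=\theta+\alpha.$$

Take the costs $c^{\mathrm e}(\alpha)=c\alpha$ and $(c_1^{\mathrm g},c_2^{\mathrm g},c_3^{\mathrm g})=(\theta,\theta,c+h)$.

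By Eq. (2), the prize of arm $i$ is distributed as $s_i(\alpha)G$. The noise curves are positive, smooth and strictly decreasing. They lie in $\mathcal H_k$ for the kernel

$$k(\alpha,\alpha')\propto\sigma_1^2(\alpha)\sigma_1^2(\alpha')+\sigma_2^2(\alpha)\sigma_2^2(\alpha'),$$

scaled so that $k\le1$. Its matrices on $n$ points have rank at most 2 and trace at most $n$, so $\gamma_n\le\log(1+n/\nu)$. All the standing assumptions hold.

**Reduction to $\theta=0$.** Setting $\theta=0$ in the prizes and costs still defines a search problem. Lemma 4.1, applied in both directions with $\delta=2\theta$, shows that $W^*$ and each $W^\pi$ are within $6\theta$ of their values at $\theta=0$. It is therefore enough to prove a strict gap at $\theta=0$ and then fix a small $\theta>0$.

At $\theta=0$, fidelity does not affect the prizes of arms 1 and 3. They are standard normal boxes with costs $0$ and $c+h$. Arm 2 has prize $\alpha G$ and cost $c\alpha$. Continuation values are convex and nondecreasing, so the value of probing arm 2 is convex in $\alpha$, and only $\alpha\in\{0,1\}$ matters.

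Let $F_{23}(z)$ and $F_{32}(z)$ be the values at baseline $z$ of following the orders $(2,3)$ and $(3,2)$. Arm 1 is free, so moving it to the front of an order cannot reduce that order's value: a policy can probe it first and ignore the result until it is needed. Thus

$$\max_\pi W^\pi=\max\{\mathbb EF_{23}(G),\ \mathbb EF_{32}(G)\},\qquad W^*\ge\mathbb E\max\{F_{23}(G),F_{32}(G)\}.$$

The functions are continuous and $G$ has full support. So the gap is strict if $F_{23}-F_{32}$ takes both signs.

**The better order depends on the baseline.** Arm 2 alone is worth $f(z)_+$, and arm 3 alone is worth at most $f(z)$. Therefore

$$F_{32}(z)=\max\{z,\ \mathbb E[f(z\vee G)_+]-c-h\},$$

$$f(z)\le F_{23}(z)\le\max\{f(z\vee0),\ \mathbb Ef(z\vee G)-c\}.$$

As $z\to-\infty$, the value $F_{32}(z)$ tends to $\mathbb E[f(G)_+]-c-h$. Since $f(0)=\mathbb E[G_+]-c$, the upper bound on $F_{23}(z)$ tends to $\max\{\mathbb E[G_+],\mathbb Ef(G)\}-c$. By Eq. (8), $F_{32}(z)>F_{23}(z)$ for all sufficiently negative $z$.

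At $z=1$, the second entry in the maximum defining $F_{32}$ equals $\mathbb E(1\vee G)-c-h=1-h<1$. By continuity, for $z$ slightly below $1$ we have $F_{32}(z)=z<f(z)\le F_{23}(z)$. ∎

## B Supplementary for Section 6.1: estimation

### B.1 Proof of Lemma 6.1

Fix $m,i,a$ and use the notation of Eq. (6). The count $n$, the points $a_j$ and the vector $p$ are deterministic. Put $g=k(a,\cdot)-\sum_jp_jk(a_j,\cdot)$. Write $\|\cdot\|$ for the norm of $\mathcal H_k$ and $|\cdot|$ for the Euclidean norm. Expanding the square gives the identity of [12, Proposition 1]:

$$\|g\|^2+\nu|p|^2=k(a,a)-2p^\top\mathbf k(a)+p^\top(\mathbf K_i+\nu\mathbf I)p=v_{m,i}(a)\le u_m^2.\tag{9}$$

**Noise curve.** The latent quality cancels in $y-y'$, so $\tilde s_j=\sigma_i^2(a_j)G_j^2$ with independent standard normal $G_j$. With $b_j=p_j\sigma_i^2(a_j)$, the reproducing property gives

$$\sum_jp_j\tilde s_j-\sigma_i^2(a)=-\langle\sigma_i^2,g\rangle+N,\qquad N=\sum_jb_j(G_j^2-1).$$

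By Eq. (9), $|\langle\sigma_i^2,g\rangle|\le Bu_m$ and $|b|\le\Sigma_{\max}u_m/\sqrt\nu$. For $|x|\le1/4$,

$$\mathbb Ee^{x(G^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}.$$

If $b\ne0$, it follows that $\mathbb Ee^{\pm N/(4|b|)}\le e^{1/8}$. By Markov's inequality, $|N|\le4\ell|b|$ except with probability $3e^{-\ell}$. This also holds when $b=0$. The bonus in Eq. (6) is at most $\ell u_m$, and taking the positive part cannot increase the error. Hence $|\hat\sigma_i^2(a)-\sigma_i^2(a)|\le C\ell u_m$.

**Mean.** We have $\sigma_{\min}^2\le\sigma_i^2(a)\le B\|k(a,\cdot)\|$. The triangle inequality, Cauchy–Schwarz and Eq. (9) then give

$$\sigma_{\min}^2/B\le\|g\|+\sqrt n\,|p|\le u_m\sqrt{1+n/\nu},\qquad\text{so}\qquad(n\vee1)^{-1/2}\le Cu_m.\tag{10}$$

If $n=0$, then $|\hat\mu_i-\mu_i|\le1$. Otherwise $\hat\mu_i-\mu_i$ is a centered normal variable with variance at most $(\kappa_{\max}^2+\Sigma_{\max})/n$. Its absolute value is then at most $C\sqrt{\ell/n}$, except with probability $2e^{-\ell}$. In both cases Eq. (10) gives $|\hat\mu_i-\mu_i|\le C\ell u_m$.

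Nothing is random at $m=0$, so the total failure probability is at most $5MK|\mathcal A|e^{-\ell}\le\rho$. ∎

### B.2 Proof of Lemma 6.2

By the Schur complement formula, probe number $m+1$ multiplies $\prod_i\det(\mathbf I+\mathbf K_i/\nu)$ by $1+u_m^2/\nu$. This product starts at $1$ and is at most $e^{2K\gamma_M}$ after $M$ probes. Since $x\le(1+\nu)\log(1+x/\nu)$ on $[0,1]$,

$$\sum_{m=0}^{M-1}u_m^2\le2(1+\nu)K\gamma_M.$$

Also $u_M\le u_0$, because $v_{M,i}(a)\le k(a,a)$. Cauchy–Schwarz completes the proof. ∎

## C Proof of Lemma 6.3: one-round loss

Condition on the past, so that the estimates are fixed.

**Three scores.** Fix $i$ and $a\in\mathcal A$, and omit them from the notation. Couple

$$Y=\mu+\sqrt{\kappa^2+\sigma^2}\,G,\qquad\hat Y=\hat\mu+\sqrt{\kappa^2+\hat\sigma^2}\,G.$$

The true prize is $X=S(Y)$. The learner records $\tilde X=r(\hat S(Y))$, and it plans for $\hat X=r(\hat S(\hat Y))$. We claim that

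$$\mathbb E|\tilde X-X|\le\delta\quad\text{and}\quad\mathbb E|\hat X-X|\le\delta,\qquad\text{where }\delta=C\epsilon+\eta_z+C/T.\tag{11}$$

The maps $x\mapsto\kappa^2/(\kappa^2+x)$ and $x\mapsto\sqrt{\kappa^2+x}$ are $C$-Lipschitz on $[0,\infty)$. Hence $|\hat w-w|\le C\epsilon$ and $\mathbb E|\hat Y-Y|\le C\epsilon$. Moreover, $\hat S$ is $\lambda$-Lipschitz and

$$\hat S(Y)-S(Y)=\lambda(1-\hat w)(\hat\mu-\mu)+\lambda(\hat w-w)(Y-\mu).$$

So both $\hat S(Y)$ and $\hat S(\hat Y)$ are within $C\epsilon$ of $X$ in $L^1$. Nearest-point rounding satisfies $|r(x')-x'|\le|r(x)-x'|$, and therefore

$$|r(x')-x|\le2|x'-x|+|r(x)-x|\le2|x'-x|+\eta_z+(|x|-S_{\max})_+.$$

By Eq. (2), $\mathbb E(|X|-S_{\max})_+\le\lambda\kappa_{\max}\mathbb E(|G|-\sqrt{2\log T})_+\le C/T$. Taking $x=X$ proves Eq. (11).

**From the optimum to the plan.** For $\alpha\in[0,1]$, choose $a\in\mathcal A$ with $|\alpha-a|\le\eta_\alpha$. Couple the two prizes through Eq. (2). Since $\mathbb E|G|=2/\sqrt{2\pi}$, the definition of $L_\alpha$ gives

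$$\mathbb E|X_i(\alpha)-X_i(a)|+|c_i(\alpha)-c_i(a)|\le2L_\alpha\eta_\alpha.$$

Lemma 4.1 and Eq. (11) now yield

$$W^*\le\hat W_{[K]}(-\infty)+K(\delta+2L_\alpha\eta_\alpha).\tag{12}$$

**From the plan to the recorded payoff.** Run the learner in the true environment from the state $(\mathcal U,z)$. Let $J_{\mathcal U}(z)$ be the expectation of its final recorded baseline minus the costs it incurs. We show by induction on $|\mathcal U|$ that

$$J_{\mathcal U}(z)\ge\hat W_{\mathcal U}(z)-2|\mathcal U|\delta.\tag{13}$$

If the learner stops, then $J_{\mathcal U}(z)=z=\hat W_{\mathcal U}(z)$. If it probes $(i,a)$, then

$$\begin{aligned}J_{\mathcal U}(z)&=\mathbb E\,J_{\mathcal U\setminus i}(z\vee\tilde X)-c_i(a)\\&\ge\mathbb E\,\hat W_{\mathcal U\setminus i}(z\vee\tilde X)-c_i(a)-2(|\mathcal U|-1)\delta\\&\ge\mathbb E\,\hat W_{\mathcal U\setminus i}(z\vee\hat X)-c_i(a)-2|\mathcal U|\delta\\&=\hat W_{\mathcal U}(z)-2|\mathcal U|\delta.\end{aligned}$$

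The second inequality uses Eq. (5) and $\mathbb E|\tilde X-\hat X|\le2\delta$. The last equality holds because $(i,a)$ is a maximizing action.

**From the recorded payoff to the true payoff.** The largest recorded score and the largest true prize differ by at most $\sum_i|\tilde X_i-X_i|$, summed over the probed arms. The decision to probe arm $i$, and its fidelity, are made before that arm is observed and are independent of its quality and noise. By Eq. (11), each arm contributes at most $\delta$ in expectation. Thus $W_t\ge J_{[K]}(-\infty)-K\delta$.

Combining this with Eqs. (12) and (13) gives $W^*-W_t\le K(4\delta+2L_\alpha\eta_\alpha)$, as required. Every step remains valid when both recursions are restricted to an order $\pi$. ∎

## D Keeping the replicates of the original algorithm

This appendix is not needed for Theorem 6.4. Consider the following variant, which keeps the data collection of [1] and uses the planner of Section 5.2.

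- In square rounds, every probed arm is evaluated a second time, and these labels also enter Eq. (6). The explore-only pair is chosen from the variances at the start of the round.
- The estimate $\hat\mu_i$ averages all ordinary observations of arm $i$. It also includes the explore-only mean sample in any round where arm $i$ was not otherwise probed.
- The schedule is arbitrary, subject to $0\le\beta_n\le\beta$ for $n\le2M$.

**Proposition D.1.** *If $k$ is continuous, this variant satisfies Eq. (7) with probability at least $1-\rho$, after the first term is replaced by*

$$\tilde{\mathcal O}\Big(K^{3/2}T^{3/4}\sqrt{(1+\beta+\gamma_{2M})\gamma_{2M}}\Big)$$

*and the third by $(K+2)c_{\max}\sqrt T$.*

*Proof.* The design is now adaptive, so we use [15, Theorem 2.1], which gives the following. Let $k$ be continuous and $\varphi\in\mathcal H_k$. Let the points $a_j$ be predictable, with labels $\varphi(a_j)+\xi_j$ such that $\mathbb E[e^{x\xi_j}\mid\text{past}]\le e^{x^2R^2/2}$ for all real $x$. Then, with probability at least $1-e^{-\ell}$, for all $n$ and $a$ the posterior mean from $n$ labels is within

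$$\sqrt{v(a)}\,\Big(\|\varphi\|+R\sqrt{2(\ell+\gamma_n)/\nu}\Big)$$

of $\varphi(a)$, where $v(a)$ is the posterior variance.

List the explore-only label first within each update. Each arm has at most $2M$ labels, and the extra labels can only increase the determinants in Appendix B.2. So Lemma 6.2 holds on every run, with $\gamma_{2M}$ in place of $\gamma_M$.

The labels of arm $i$ are $\sigma_i^2(a_j)G_j^2$, where $G_j$ is standard normal given $a_j$ and the earlier points and labels. Except with probability $2Me^{-\ell}$, they all equal the truncated labels $\sigma_i^2(a_j)\min\{G_j^2,2\ell\}$. These have conditional mean $q\sigma_i^2(a_j)$, where $q=\mathbb E\min\{G^2,2\ell\}\in[1-2e^{-\ell},1]$. By Hoeffding's lemma, the cited theorem applies to them with $\varphi=q\sigma_i^2$ and $R=\ell\Sigma_{\max}$. The noise estimates after $m$ updates therefore have error at most

$$\epsilon_m=C\big(\sqrt\beta+\ell\sqrt{\ell+\gamma_{2M}}\big)u_m+C/T.$$

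The centered mean samples of arm $i$ are conditionally centered normal variables with variance at most $\kappa_{\max}^2+\Sigma_{\max}$. By the Chernoff bound, except with probability $2Te^{-\ell}$, the average of the first $n'$ samples has error at most $C\sqrt{\ell/n'}$ for every $1\le n'\le T$. An arm with $n$ labels has at least $n/2$ mean samples, so Eq. (10) bounds its mean error by $\epsilon_m$ as well.

The total failure probability is at most $K(2M+1+2T)e^{-\ell}\le\rho$. Each update costs at most $(K+2)c_{\max}$. Applying Lemma 6.3 with $\epsilon=2\epsilon_{m(t)}$ and summing as in Theorem 6.4 completes the proof. ∎
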